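# Safety Margins against Agent Failure in Symmetric Friend-Oriented Hedonic Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** A partition in a hedonic game is robust against $k$ failures if it remains stable whenever at most $k$ players disappear. Suppose that a symmetric friend-oriented game is promised to have a partition that is robust against $K$ failures. Can we efficiently find one that is robust against $k$ failures? We answer this question for all fixed $K\ge k\ge 1$. For contractual individual stability, the problem is solvable in polynomial time if $K\ge 2k-1$, and it is NP-hard otherwise. Individual stability has the same threshold, except that $K=k=1$ is NP-hard. For core stability no margin suffices: the problem is NP-hard for every pair $(K,k)$.

## 1 Introduction

A division of people into teams should outlast the departure of a few of them. Igarashi, Ota, Sakurai and Yokoo [9] formalized this requirement for hedonic games by asking that a partition stay stable after the deletion of any $k$ players. They studied symmetric friend-oriented games, in which a player first maximizes her number of friends and then minimizes her number of enemies.

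For Nash stability (NS), they gave an efficient algorithm for every $k$. For contractual individual stability (CIS), they gave one for $k=1$. They also stated NP-completeness for CIS with $k=2$ and for individual stability (IS) with $k=1$, and they left core stability (CR) open.

These statements concern games that may only just tolerate $k$ failures. They leave open what happens when there is room to spare. If some partition survives a hundred failures, can we find one that survives ninety, or even two?

**Our contribution** We determine the exact margin that is needed. The input is a symmetric friend-oriented game that has a partition robust against $K$ failures, and the task is to find a partition robust against $k$ failures. Table 1 gives the classification.

| | polynomial time | NP-hard |
|---|---|---|
| NS-robustness | always [9, Cor. 4.3] | – |
| CIS-robustness | $K\ge 2k-1$ (Th. 4.3) | otherwise (Th. 4.6) |
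| IS-robustness | $K\ge\max\{2,2k-1\}$ (Th. 5.4) | otherwise (Th. 4.6, 5.5) |
| CR-robustness | – | always (Th. 6.1) |

*Table 1. Symmetric friend-oriented games, $K\ge k\ge1$. The algorithms allow $k$ to be part of the input. Hardness holds for each fixed pair $(K,k)$.*

For IS and CIS, a promise of a hundred failures therefore lets us guarantee fifty, while fifty-one is NP-hard. For the core, no fixed promise makes it easy to find a core stable partition that is even individually rational after one failure.

The three statements of [9] on CIS and IS are the smallest cases of the table. We prove them again, because the two reductions in the arXiv version of [9] have a gap (Remark 5.7).

**Related work** We use the model of Banerjee et al. [2] and Bogomolnaia and Jackson [5], with the preferences of Dimitrov et al. [7]. In the absence of failures, the connected components of the friendship graph are stable in all four senses. Verifying core stability of a given partition is nevertheless coNP-complete [6]. Other variants add neutral players [11] or unknown relationships [12]. To our knowledge, robustness with $K>k$ has not been studied.

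The closest work is [9]. Our first two algorithmic rules generalize its outer elimination sequences from pairs to cliques. Our reduction for IS with $k=1$ borrows its use of exact covers and pendant players.

Asking for a weak solution when a strong one is promised is the theme of promise constraint satisfaction. There, Austrin, Guruswami and Håstad [1] found a sharp threshold for satisfiability. Our main lower bound starts from the Baby PCP Theorem as stated by Barto and Kozik [3]. Its first step is a standard use of the long code [4], in the manner of the set cover reduction of Lund and Yannakakis [10].

## 2 Preliminaries

A *symmetric friend-oriented game*, or simply a *game*, is given by a graph on a set $N$ of $n$ players. Adjacent players are *friends*, and other distinct players are *enemies*. We write $f(i,S)$ and $e(i,S)$ for the numbers of friends and enemies of $i$ in $S$. The set $N_S[i]$ consists of $i$ and her friends in $S$.

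Player $i$ values a coalition $S\ni i$ at $n\,f(i,S)-e(i,S)$. So she prefers more friends, and among coalitions with equally many friends she prefers the smaller. Two disjoint sets are *adjacent* if a friendship joins them. A *leaf* is a player with exactly one friend.

For a partition $\pi$ of $N$, let $\pi(i)$ be the coalition of $i$. A move of $i$ to another coalition $X\in\pi\cup\{\emptyset\}$ is

- an *NS-deviation* if $i$ strictly prefers $X\cup\{i\}$ to $\pi(i)$;
- an *IS-deviation* if, in addition, nobody in $X$ is harmed, that is, $e(i,X)=0$;
- a *CIS-deviation* if, in addition, nobody in $\pi(i)$ is harmed, that is, $f(i,\pi(i))=0$.

A partition is NS, IS or CIS if it has no deviation of that kind. It is *individually rational* (IR) if nobody strictly prefers to be alone. A nonempty set $S$ *blocks* $\pi$ if every $i\in S$ strictly prefers $S$ to $\pi(i)$, and $\pi$ is *core stable* (CR) if no set blocks it. We always discard empty sets from partitions.

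## 3 Agent failure with a margin

Following [9], call a partition $(\alpha,k)$-*robust* if it has property $\alpha$ in the remaining game after the deletion of any set of at most $k$ players, including the empty set.

**Definition 3.1.** In the problem $\alpha$-Robust$(K,k)$, we are given a game that has an $(\alpha,K)$-robust partition, and we must find an $(\alpha,k)$-robust partition. We call the problem *NP-hard* if it is NP-hard to distinguish such games from games with no $(\alpha,k)$-robust partition.

For IS and CIS we can count the failures that a deviation requires. Let $X\in\pi$ be a coalition other than $\pi(i)$ that contains a friend of $i$. Put $\varepsilon_i=1$ if $i$ has no enemy in $\pi(i)$, and $\varepsilon_i=0$ otherwise. Define the *costs*

$$
\begin{aligned}
c_{\rm CIS}(i,X)&=e(i,X)+f(i,\pi(i)),\\
c_{\rm IS}(i,X)&=e(i,X)+\max\{0,\ f(i,\pi(i))-f(i,X)+\varepsilon_i\}.
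\end{aligned}
$$

**Lemma 3.2.** *Let $k\ge1$.*

1. *A partition is $({\rm IR},k)$-robust if and only if each coalition is a clique or has minimum degree at least $k+1$.*
2. *For $\alpha\in\{{\rm IS},{\rm CIS}\}$, a partition is $(\alpha,k)$-robust if and only if it is $({\rm IR},k)$-robust and all its costs $c_\alpha$ are at least $k+1$.*

*Proof.* Necessity in (1) is [9, Lemma 4.1]; we include the argument. At most $k$ deletions can destroy IR exactly when some player has an enemy and at most $k$ friends in her coalition. The stated condition excludes this. Conversely, suppose a coalition $S$ is not a clique and has a member with at most $k$ friends in $S$. Either she has an enemy in $S$, or $|S|\le k+1$ and any member with an enemy in $S$ is such a player.

For (2), a move to $\emptyset$ is profitable exactly when IR fails for the mover, and it is then a CIS-deviation. Any other IS-deviation takes $i$ to the remains of a coalition $X$ that contains a friend. All $e(i,X)$ enemies must have been deleted. For CIS it is necessary and sufficient to delete, in addition, all her friends in $\pi(i)$. For IS it is necessary and sufficient to reduce their number to at most $f(i,X)-\varepsilon_i$. ∎

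Hence IS- and CIS-robustness can be tested in polynomial time. For these notions, NP-hardness in the sense of Definition 3.1 implies hardness of the search problem.

Given $k$, call a coalition *small* if it has at most $k+1$ players, *full* if it has exactly $k+1$, and *large* if it has more. A player is small or large according to her coalition. In an $({\rm IR},k)$-robust partition, small coalitions are cliques and large coalitions have minimum degree at least $k+1$.

**Example 3.3.** For $k\ge2$, a *switch* consists of two disjoint cliques of size $k+1$. One contains players $a,b$ and the other contains $a',b'$. The only friendship between the cliques is $bb'$. The other $2k-2$ players are *ports*.

If the two cliques are coalitions, the costs between them equal $2k$. If any one port is assigned elsewhere, the costs drop to $2k-1$. So the two coalitions can spare a port against $2k-2$ failures, but not against $2k-1$. The choice of that port will be our source of hardness.

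## 4 CIS-robustness

We begin with the algorithm. Fix $k\ge 1$ and a $({\rm CIS},2k-1)$-robust partition $\pi^*$, which the algorithm does not know. Until the end of Theorem 4.3, the words small, full and large refer to $\pi^*$.

**Lemma 4.1.** *If two small coalitions are adjacent, then both are full, and each player of one has at most one friend in the other.*

*Proof.* Let $C$ and $X$ be small, and let $i\in C$ have $d\ge1$ friends in $X$. Then
$$2k\le c_{\rm CIS}(i,X)=(|X|-d)+(|C|-1).$$
This forces $|C|=|X|=k+1$ and $d=1$. ∎

The algorithm maintains a *pool* $B$, initially $N$, and a partition of $N\setminus B$ into *pieces*. Each piece $P$ has a *leader* $u_P\in P$ and a *window* $W_P\subseteq N$. The state is *valid* if the following hold.

- **(V1)** All players outside $B$ are small, and the pieces are the nonempty sets $C\setminus B$ with $C\in\pi^*$. We write $C_P$ for the coalition containing $P$.
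- **(V2)** We have $C_P\subseteq W_P$ and $|W_P|\le k+1$. The window consists of $u_P$ and friends of $u_P$, and it includes all her friends in $B$.

To *extract* $v\in B$, we do the following. If $v$ lies in a window $W_P$, we move her from $B$ to $P$. Otherwise we move her to a new piece with leader $v$ and window $N_B[v]$.

**Lemma 4.2.** *In a valid state:*

1. *if $C_P$ is full, then $W_P=C_P$, and $u_P$ has no friend in $B\setminus C_P$;*
2. *the small players in $W_P$ are exactly the members of $C_P$;*
3. *extracting $v\in B$ preserves validity if $v\in C_P$ for some piece $P$, or if $f(v,B)\le k$.*

*Proof.* Part (1) follows from (V2). A small player in $W_P\setminus C_P$ is a friend of $u_P$. Then $C_P$ is full by Lemma 4.1, contradicting (1). This proves (2).

In (3) the player $v$ is small, since large coalitions lie in $B$ and have minimum degree at least $k+1$. If she lies in a window, then by (2) she joins the correct piece. Otherwise her coalition has no piece, so it is a clique inside $B$. It is therefore contained in $N_B[v]$, which has at most $k+1$ members. ∎

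We use two rules.

- **(R1)** If $v\in B$ has $f(v,B)\le k$, extract $v$.
- **(R2)** If a piece $P$ is adjacent to another piece and $v\in W_P\cap B$, extract $v$.

Both preserve validity, by Lemmas 4.1 and 4.2. When neither applies, every player of $B$ has at least $k+1$ friends in $B$, and any two adjacent pieces are full coalitions of $\pi^*$. We call a coalition of $\pi^*$ *untouched* if it is contained in $B$. Every large coalition is untouched.

**Theorem 4.3.** *If $K\ge2k-1$, then* CIS-Robust$(K,k)$ *can be solved in time polynomial in $n$.*

*Proof.* Apply (R1) and (R2) for as long as possible, which takes at most $n$ extractions. Let $\sigma$ consist of $B$ and the pieces. We show that $\sigma$ or the family of windows is a $({\rm CIS},k)$-robust partition. The algorithm tests both.

Suppose first that some untouched coalition $X$ has at least $k+1$ players. The partition $\sigma$ is $({\rm IR},k)$-robust. All costs of players in $B$ are at least $k+1$, and costs between pieces are the same as in $\pi^*$. It remains to show, for $i$ in a piece $P$, that
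$$e(i,B)+|P|-1\ge k+1.$$
This is clear if $i$ has no friend in $X$. Otherwise robustness of $\pi^*$ gives $e(i,X)\ge 2k+1-|C_P|$, which suffices unless $C_P$ is full. If it is full, then $e(i,X)\ge k$. Moreover $i\neq u_P$ by Lemma 4.2(1), so $|P|\ge2$.

Now suppose that there is no such $X$. Then all players are small. By (R1), a member of an untouched coalition of size at most $k$ would have a friend outside it, contrary to Lemma 4.1. So every coalition of $\pi^*$ has a piece. By Lemma 4.2(2), the windows are exactly the coalitions of $\pi^*$. ∎

We next show that $2k-1$ cannot be lowered for any $k\ge2$. A *binary CSP* over an alphabet $\Sigma$ has variables and constraints $(y,y',R)$, where $y,y'$ are variables and $R\subseteq\Sigma^2$. We may assume that each $R$ is nonempty. The CSP is *$s$-list-satisfiable* if there are lists $\Lambda(y)\subseteq\Sigma$ of size at most $s$ such that $\Lambda(y)\times\Lambda(y')$ meets $R$ for every constraint.

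**Theorem 4.4** (Baby PCP Theorem [3, Theorem 3]). *For every $s\ge1$ there is a finite $\Sigma$ such that it is NP-hard to distinguish satisfiable binary CSPs over $\Sigma$ from those that are not $s$-list-satisfiable.*

**Lemma 4.5.** *Fix $m\ge2$ and $t\ge1$. Given disjoint groups of $m$ elements each, and a family $\mathcal D$ of nonempty sets of these elements, it is NP-hard to distinguish the following cases.*

- *Yes: one can select one element from each group so that every $D\in\mathcal D$ contains at least $t$ selected elements.*
- *No: every set that meets all groups contains some $D\in\mathcal D$.*

*Proof.* First let $t=1$, and apply Theorem 4.4 with $s=m-1$. For each variable $y$ and each map $h:\Sigma\to\{1,\dots,m\}$, create the group $\{(y,h,j):1\le j\le m\}$. For $a\in\Sigma$, let
$$A(y,a)=\{(y,h,h(a)): h\text{ is such a map}\}.$$
For each constraint $(y,y',R)$, consider the sets of elements whose first coordinate is $y$ or $y'$. Put such a set into $\mathcal D$ if it meets $A(y,a)\cup A(y',a')$ for every $(a,a')\in R$. This adds a bounded number of sets per constraint.

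If $(a_y)$ is a satisfying assignment, select $\bigcup_y A(y,a_y)$. This gives the Yes case.

Suppose that the No case fails, so some set $U$ meets all groups and contains no member of $\mathcal D$. Put $\Lambda(y)=\{a:A(y,a)\cap U=\emptyset\}$. If $|\Lambda(y)|\ge m$, then some $h$ maps $\Lambda(y)$ onto $\{1,\dots,m\}$, and $U$ misses the group of $(y,h)$. Hence $|\Lambda(y)|\le m-1$. For a constraint $(y,y',R)$, the elements of $U$ with first coordinate $y$ or $y'$ do not form a member of $\mathcal D$. So they miss $A(y,a)\cup A(y',a')$ for some $(a,a')\in R$. Thus the CSP is $(m-1)$-list-satisfiable.

For general $t$, take $t$ disjoint copies of this instance. The new family consists of all unions of one set from each copy's family. ∎

**Theorem 4.6.** *For every fixed $k\ge2$, it is NP-hard to distinguish games with an $({\rm IS},2k-2)$-robust partition from games with no $({\rm CIS},k)$-robust partition. Hence* IS-Robust$(K,k)$ *and* CIS-Robust$(K,k)$ *are NP-hard whenever $k\le K\le 2k-2$.*

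*Proof.* The second statement follows from the first because IS implies CIS. We reduce from Lemma 4.5 with $m=2k-2$ and $t=3k$.

*Construction:* For each group, create a switch whose ports are the elements of the group. Give each port a private clique of $3k$ *anchors*, all of them her friends. Let $\ell$ be the total number of ports. For each $D\in\mathcal D$, create $\ell+1$ *demand players*, each of whom has exactly the ports in $D$ as friends. There are no other friendships.

*Correctness:* In the Yes case, form one coalition $\Gamma$ from the selected ports, the anchors and the demand players. What remains of each switch clique is a coalition.

Every member of $\Gamma$ has at least $3k-1$ friends in $\Gamma$ and at most $k$ in any other coalition. Her IS-costs are therefore at least $2k-1$. Every other player has at least $3k$ enemies in $\Gamma$, namely the anchors of a port other than herself. The remaining costs are those within a switch, and they equal $2k-1$ by Example 3.3. By Lemma 3.2, the partition is $({\rm IS},2k-2)$-robust.

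In the No case, suppose that $\pi$ is $({\rm CIS},k)$-robust. We claim that each switch has a port that is small in $\pi$. Player $a$ has only $k$ friends, so she is small. Player $b$ has $k+1$ friends, one of whom is $a$, so she is small too. The same holds for $a'$ and $b'$.

If all ports of the switch were large, then $\pi$ would divide the induced path $a,b,b',a'$ into cliques of size at most two. Player $b$ would have a friend in one of these cliques other than her own. The corresponding cost would be at most $2\le k$. This proves the claim.

The small ports thus meet every group, so they contain some $D\in\mathcal D$. A small coalition is a clique and holds at most one demand player. Hence some demand player $z$ of $D$ shares a coalition with none of her friends, and by IR she is alone. For $p\in D$ we obtain $c_{\rm CIS}(z,\pi(p))\le|\pi(p)|-1\le k$, a contradiction. ∎

## 5 IS-robustness

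Under IS, a player may abandon friends in the pool to join a piece, so we need further rules. Fix $k\ge1$, put $K=\max\{2,2k-1\}$, and let $\pi^*$ be $({\rm IS},K)$-robust. Lemmas 4.1 and 4.2 apply to $\pi^*$, and we keep their terminology. The values $\varepsilon_v$ refer to $\pi^*$.

**Lemma 5.1.**

1. *A small player has at least $k+1$ enemies in every large coalition.*
2. *If a large player $v$ has $d\ge1$ friends in a small coalition $C$, then $f(v,\pi^*(v))+\varepsilon_v\ge K+1+2d-|C|$.*
3. *In a valid state, if a large player $v$ has a friend in a piece $P$ with $|P|\ge2$, then $e(v,P)+f(v,\pi^*(v))-f(v,P)\ge k+1$.*

*Proof.* (1) Let $i$ be small and $X$ large. The claim is clear if $f(i,X)\le1$. Otherwise $2k\le c_{\rm IS}(i,X)\le e(i,X)+k-1$.

(2) We have $e(v,C)=|C|-d\le k<K+1\le c_{\rm IS}(v,C)$. So the maximum in the cost is attained by its second term, and the claim follows by rearranging.

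(3) If $f(v,P)=1$, then $e(v,P)\ge1$ and the claim is clear. Otherwise $d=f(v,C_P)\ge f(v,P)\ge2$, and (2) gives
$$f(v,\pi^*(v))-f(v,P)\ \ge\ 2k-1+d-|C_P|\ \ge\ 2k+1-|C_P|.$$
This suffices unless $C_P$ is full. In that case the leader of $P$ is an enemy of $v$ by Lemma 4.2(1), and she supplies the missing unit. ∎

Part (3) does not cover pieces with a single player. Call $(x,v)$ a *critical pair* if $\{x\}$ is a piece, $v\in B$ is a friend of $x$, and $f(v,B)=k+1$. The pair is *genuine* if $v\in\pi^*(x)$ and *spurious* otherwise. We write $W_x$ for the window of $\{x\}$.

**Lemma 5.2.** *Let $(x,v)$ be a spurious pair in a valid state. Then $k\ge2$, the set $N_B[v]$ equals $\pi^*(v)$ and is a clique of size $k+2$, and $\pi^*(x)=W_x\setminus\{v\}$ has size $k$. Moreover, $x$ and $v$ have no common friend in $B$.*

*Proof.* Let $C=\pi^*(x)$ and $d=f(v,C)$. Since $x$ is a leader, $v\in W_x\setminus C$. Thus $|C|\le k$, and $v$ is large by Lemma 4.2(2). Her coalition lies in $B$, so $f(v,\pi^*(v))=k+1$. Lemma 5.1(2) gives
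$$k+2\ \ge\ k+1+\varepsilon_v\ \ge\ K+1+2d-|C|\ \ge\ k+2.$$
Hence $\varepsilon_v=1$, $d=1$, $|C|=k$ and $K=2k-1$. The last equality forces $k\ge2$.

From $\varepsilon_v=1$ we get $\pi^*(v)=N_B[v]$. This coalition has size $k+2$ and minimum degree at least $k+1$, so it is a clique. Finally, $W_x=C\cup\{v\}$ contains all friends of $x$ in $B$, and $x$ is the only friend of $v$ in $C$. ∎

We add four rules to (R1) and (R2). A rule is used only when no earlier rule applies.

- **(R3)** If $v\in B$ has a friend in a piece $P$ with $|P|\ge2$, and $e(v,P)+f(v,B)-f(v,P)\le k$, extract $v$.
- **(R4)** Let $(x,v)$ be critical. If $k=1$, or $N_B[v]$ is not a clique, or $x$ and $v$ have a common friend in $B$, extract $v$.

Let $Z$ be the set of players $v$ that occur in a critical pair $(x,v)$. To *reject* such a pair is to extract a player of $W_x\setminus\{x,v\}$.

- **(R5)** If $(x,v)$ is critical and $v$ has a friend other than $x$ outside $B\setminus Z$, reject $(x,v)$.

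When (R1)–(R5) do not apply, no two members of $Z$ are friends, and each lies in exactly one critical pair. We then build a tentative partition $\sigma$, without changing the state. For each $x$ that occurs in a critical pair, *choose* one pair $(x,v)$ and make $\{x,v\}$ a coalition. The other coalitions of $\sigma$ are the remaining pieces and the set $B'$ of unchosen players of $B$.

Call $p\in B'$ *safe* if $f(p,B')\ge k+1$ and
$$e(p,X)+f(p,B')-f(p,X)\ge k+1 \tag{5.1}$$
for every $X\in\sigma\setminus\{B'\}$ that contains a friend of $p$.

- **(R6)** If $(x,v)$ is a chosen pair and some friend of $v$ in $B'$ is not safe, reject $(x,v)$.

We record a consequence of Lemma 5.2 that holds whenever $\sigma$ is built from a valid state. A small member of $Z$ lies in a genuine pair, and a large member lies in a spurious pair. Therefore:

> $(*)$ Small untouched coalitions avoid $Z$. A large coalition that meets $Z$ is a clique $N_B[v]$ of size $k+2$, and $v$ is its only member in $Z$.

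**Lemma 5.3.** *Rules* (R3)–(R6) *preserve validity.*

*Proof.* In (R3), the player $v$ is small by Lemma 5.1(3). If $v\notin C_P$, then $f(v,P)=1\le e(v,P)$ by Lemma 4.1. This gives $f(v,B)\le k$, although (R1) does not apply. So $v\in C_P$, and Lemma 4.2(3) applies. In (R4), the pair is genuine by Lemma 5.2.

By Lemma 5.2, rejecting a spurious pair is possible and extracts a member of $\pi^*(x)$. It remains to show that no genuine pair is rejected.

Let $(x,v)$ be genuine, and suppose that (R1)–(R4) do not apply. Then $k\ge2$ and $N_B[v]$ is a clique. Also $\pi^*(x)=\{x,v\}$, since a third member would be a common friend in $B$. This coalition is not full, so by Lemma 4.1 every friend $p\ne x$ of $v$ is large. Counting $v$, such a player has at least $k+2$ friends in $B$. Hence $p\in B\setminus Z$, and (R5) does not reject the pair.

Now suppose that $\sigma$ has been built. Let $p\neq x$ be a friend of $v$, and let $Y=\pi^*(p)$. We claim that
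$$f(p,B')\ge\max\{k+2,\ f(p,Y)\}. \tag{5.2}$$

- If $|Y|\ge k+3$, then $Y\subseteq B'$ by $(*)$. Also $f(p,Y)\ge k+2$, because $Y$ is a clique or has minimum degree at least $2k$.
- If $|Y|=k+2$, then $f(p,Y)=k+1$, and $p$ has at least $k$ friends in $Y\cap B'$ by $(*)$. By Lemma 5.1(1), $p$ is the only friend of $v$ in $Y$. So the $k$ players of $N_B[v]\setminus\{v,p\}$ lie in $B'\setminus Y$, and they are friends of $p$. Thus $f(p,B')\ge2k\ge k+2$.

If $X$ is a piece with at least two players, then (5.1) follows from (5.2) and Lemma 5.1(3). If $X$ is a singleton or a chosen pair, then $f(p,X)=1$ because (R4) does not apply, and (5.1) follows from (5.2). So $p$ is safe, and (R6) does not reject the pair. ∎

**Theorem 5.4.** *If $K\ge\max\{2,2k-1\}$, then* IS-Robust$(K,k)$ *can be solved in time polynomial in $n$.*

*Proof.* It suffices to treat the smallest such $K$. Apply (R1)–(R6) for as long as possible. Each application extracts a player, so there are at most $n$ of them. For $T\subseteq N$, let $\rho(T)$ consist of $T$ and all sets $W_P\setminus T$. Let $T_0$ be the set of players in no window. We show that one of
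$$\sigma,\qquad \rho(T_0),\qquad \rho(N_B[v])\ \ (v\in Z)$$
is an $({\rm IS},k)$-robust partition. The algorithm tests them all.

First, every $p\in B'$ is safe. If $p$ is a friend of a chosen player of $Z$, this follows from (R6). Otherwise $f(p,B')=f(p,B)\ge k+1$, and we check (5.1) for each kind of $X$:

- for a piece with at least two players, it follows from (R3);
- for a singleton $\{x\}\in\sigma$, the pair $(x,p)$ is not critical, so $f(p,B)\ge k+2$;
- for a chosen pair, $e(p,X)=f(p,X)=1$.

So $\sigma$ is $({\rm IR},k)$-robust, and all costs of players in $B'$ are at least $k+1$. By (R2) and (R5), a chosen pair is adjacent only to $B'$. Costs between pieces are the same as in $\pi^*$. Hence $\sigma$ is $({\rm IS},k)$-robust provided that

> $(\dagger)$ every player outside $B'$ has at least $k+1$ enemies in $B'$.

A large player outside $B'$ belongs to $Z$. By $(*)$, she has no friend in $B$ outside her own coalition of $\pi^*$. Together with Lemma 5.1(1), this proves $(\dagger)$ if some large coalition lies in $B'$.

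Assume that none does. Then every large coalition has $k+2$ members, of whom $k+1$ are in $B'$. By Lemmas 4.1 and 5.1(1), a small player has at most one friend in each coalition other than her own. There are two cases.

*At least two untouched coalitions have size at least $k+1$.* Fix two of them. By $(*)$, each has $k+1$ members in $B'$. A small player outside $B'$ belongs to neither, so she has at least $2k\ge k+1$ enemies in $B'$. A large player outside $B'$ has $k+1$ enemies in $B'$ from one of the two that is not her own. So $(\dagger)$ holds.

*At most one untouched coalition has size at least $k+1$.* Then there is at most one large coalition. By Lemma 4.1, a member of a coalition of size at most $k$ has at most $(k-1)+1$ friends in total. By (R1), she is not in $B$. So there is at most one untouched coalition. Call it $T$, and put $T=\emptyset$ if there is none.

Every other coalition has a piece, and every large player is in $T$. Lemma 4.2(2) gives $\pi^*=\rho(T)$. If $T$ is large, then $T=N_B[v]$ for some $v\in Z$. Otherwise $T=T_0$. Thus $\pi^*$ itself is among the candidates. ∎

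Theorems 4.6 and 5.4 leave one pair $(K,k)$ undecided. The following statement is [9, Theorem 5.8], for which we give a new proof.

**Theorem 5.5.** IS-Robust$(1,1)$ *is NP-hard.*

*Proof.* We reduce from Exact Cover by 3-Sets [8]. The question is whether a given family of triples has a subfamily that partitions the ground set.

*Construction:* We first build a graph $H$. It has a vertex for each element $v$, and a *set triangle* $\{S_v:v\in S\}$ for each triple $S$. For $v\in S$, add a path $S_v,a_{S,v},b_{S,v},v$ with two new inner vertices. Call the edges of these paths *links*.

To obtain the game, attach two leaves to each vertex of $H$. For each link $pq$, add a *helper* who is a friend of $p$ and $q$, and attach one leaf to her.

*Correctness:* An exact cover exists if and only if the vertices of $H$ can be partitioned into set triangles and links. Indeed, using the triangle of $S$ forces the links $a_{S,v}b_{S,v}$ for all $v\in S$. Not using it forces the links $S_va_{S,v}$ and $b_{S,v}v$. So a choice of triangles extends to a partition exactly when the unused triples form an exact cover.

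Given such a partition of $H$, add to each used link its helper. Pair every other helper with her leaf, and let the remaining leaves stay alone. All coalitions are cliques. No two triangles of the friendship graph share an edge, so an outsider has at least two enemies in any triangle. Only members of triangle coalitions have a friend in a singleton or pair other than their own coalition, and they have just one there. Their cost is at least $2-1+1=2$. So the partition is $({\rm IS},1)$-robust.

Conversely, let $\pi$ be $({\rm IS},1)$-robust. Each leaf is alone or paired with her friend. If a leaf of $i$ is alone, Lemma 3.2 gives $f(i,\pi(i))+\varepsilon_i\ge3$. Then $\pi(i)$ is a triangle or contains three friends of $i$.

This applies to every vertex of $H$, since she has two leaves. It also applies to every helper in a large coalition, and her coalition must then be her triangle. So a large coalition that is not a triangle induces a subgraph of $H$ of minimum degree at least three. No such subgraph exists: the inner path vertices have degree two, and their removal leaves maximum degree two. Hence every vertex of $H$ lies in a triangle of $\pi$. These triangles partition the vertices of $H$ into set triangles and links. ∎

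**Corollary 5.6.** *Let $\alpha\in\{{\rm IS},{\rm CIS}\}$. If a game has an $(\alpha,K)$-robust partition with $K\ge2$, then an $(\alpha,\lceil K/2\rceil)$-robust partition can be found in polynomial time. Unless ${\rm P}={\rm NP}$, there is no fixed $K\ge2$ for which this guarantee can be raised by one.*

*Proof.* Apply Theorems 4.3 and 5.4 with $k=\lceil K/2\rceil$, and Theorem 4.6 with $k=\lceil K/2\rceil+1$. ∎

**Remark 5.7.** The proofs of Theorems 5.7 and 5.8 in the arXiv version of [9] assert that each vertex player must form a triangle with two players of a set gadget. This overlooks large coalitions. Suppose that every element lies in at least two triples. In the notation of [9], put all vertex players and set gadget players into one coalition, keep the triangles $\{f^1_v,f^2_v,e_v\}$, and leave any dummy players alone.

Each vertex player then has at least four friends in her coalition. By Lemma 3.2, the partition has the required robustness in both constructions. This happens even for the triples $123,145,246,356$, which have no exact cover. Both statements of [9] are nevertheless true, by Theorems 4.6 and 5.5 above.

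## 6 CR-robustness

Every game has an IS partition that is $({\rm IR},k)$-robust, and one can be found efficiently [9, Theorem 6.2]. With core stability in place of IS, this task is hard for $k=1$ under every fixed promise.

**Theorem 6.1.** *For every fixed $K\ge1$, it is NP-hard to distinguish games with a $({\rm CR},K)$-robust partition from games in which no core stable partition is $({\rm IR},1)$-robust. Hence* CR-Robust$(K,k)$ *is NP-hard for all fixed $K\ge k\ge1$.*

*Proof.* The second statement follows from the first because CR implies IR. We reduce from Vertex Cover [8] on graphs without isolated vertices. Add nine new vertices, each forming a one-element edge, and raise the budget by nine. Let $t\ge9$ be the new budget and $q$ the number of edges. Let $g_0=\{u_0\}$ be one of the new edges.

*Construction:* Put $M=20Ktq$ and $h=(t-\frac12)M$.

- For each vertex $u$, create a clique $Q_u$ of $M^2$ players, called a *block*. Designate $2M$ of them as *ports* and call the rest *inner players*.
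- Create a set $A$ of $h$ players.
- For each edge $g$, create a set $Z_g$ of $M$ *edge players*. Each is a friend of all of $A$, of the ports of $Q_u$ for every $u\in g$, and of $h+1$ leaves of her own.

There are no other friendships. The choice of $M$ ensures that

$$M^2-K+(M-K)(h-K)\ \ge\ tM^2+h+qM, \tag{6.1}$$
$$(t+1)(M^2-qM)\ >\ M^2+M(h+2). \tag{6.2}$$

These follow from $M/2\ge K(t+\frac32)+t+q$ and $M/2>(t+1)q+2$, respectively.

*Correctness:* Let $J$ be a cover with $|J|\le t$. Form a coalition $\Gamma$ from $A$, all edge players, and the *chosen* blocks $Q_u$ with $u\in J$. Every other block is a coalition, and the leaves are alone. Delete at most $K$ players, and let $\Gamma'$ be what remains of $\Gamma$. Suppose that $S$ blocks the resulting partition.

An inner player of an unchosen block has all her surviving friends and no enemies in her coalition, so she is not in $S$. A port of that block would then have at most $(q+2)M<M^2-K-1$ friends in $S$, so she is not in $S$ either. Consequently, an edge player in $S$ must compensate for each friend in $\Gamma'\setminus S$ with one of her own leaves.

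A member of $A$ or of a chosen block has all her surviving friends in $\Gamma'$. If she is in $S$, then $S$ contains all these friends and $|S|<|\Gamma'|$. In particular, $S$ contains all or none of the survivors of each chosen block. There are three cases.

- *$S$ meets $A$.* Then $S$ contains all surviving edge players. The number of leaves in $S$ is at least the number of friendships between these players and $\Gamma'\setminus S$. Each missing member of $A$ accounts for at least one such friendship. Each missing block accounts for at least $(2M-K)(M-K)\ge M^2$. So $S$ has at least $|\Gamma'\setminus S|$ leaves, contradicting $|S|<|\Gamma'|$.
- *$S$ avoids $A$ and meets a chosen block $Q_u$.* Take an edge $g\ni u$. Then $S$ contains the survivors of $Q_u$ and $Z_g$, and at least $h-K$ leaves for each survivor of $Z_g$. By (6.1), $|S|\ge|\Gamma|$, which is again a contradiction.
- *$S$ consists of edge players and leaves.* A leaf gains only by joining her friend, so $S$ contains an edge player. She has at most $h+1$ friends in $S$ and at least $h+2M-K$ in $\Gamma'$, so she does not gain.

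Hence the partition is $({\rm CR},K)$-robust.

Conversely, let $\pi$ be core stable and $({\rm IR},1)$-robust. Each leaf is alone or paired with her friend. An edge player has at least $h+1$ friends in her coalition, since otherwise she blocks together with those of her leaves who are alone. It follows that all leaves are alone.

The coalition of an edge player therefore contains a port who is her friend. It also contains at least $h+1-4M>h/2$ members of $A$. So all edge players lie in one coalition $\Gamma$, and
$$J=\{u:\Gamma\text{ contains a port of }Q_u\}$$
is a cover. In particular, $u_0\in J$.

For $u\in J$ we have $|\Gamma\cap Q_u|\ge M^2-qM$. Otherwise the members of $Q_u$ in $\Gamma$ have fewer than $M^2-1$ friends in their coalition. So do the members outside $\Gamma$, who are separated from all edge players and from a port of $Q_u$. Then $Q_u$ blocks.

Suppose that $|J|\ge t+1$. Let $S$ consist of $Q_{u_0}$, $Z_{g_0}$ and the leaves of $Z_{g_0}$. By (6.2), $|S|<|\Gamma|$. The leaves gain by forming $S$. Each player of $Z_{g_0}$ has $2M+h+1$ friends in $S$ and at most $2M+h$ in $\Gamma$. Each player of $Q_{u_0}$ has all her friends in $S$. If she also has them all in her current coalition, then that coalition contains $Q_{u_0}$ and so equals $\Gamma$, which is larger than $S$. Thus $S$ blocks, a contradiction. We conclude that $|J|\le t$. ∎

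The cover $J$ can be read off from $\pi$ in polynomial time, so the search problem is hard as well.

## 7 Conclusion

In symmetric friend-oriented games, an efficient algorithm can secure $\lceil K/2\rceil$ of $K\ge2$ promised failures under IS and CIS, and no more unless ${\rm P}={\rm NP}$. Under core stability, securing a single failure is NP-hard for every fixed $K$.

Two questions remain. The reduction in Theorem 4.6 has size exponential in $k$, so it does not exclude a better ratio when the number of failures is polynomial in the number of players. Also, our algorithms use symmetry and the absence of neutral players. We do not know which larger classes of hedonic games become tractable under a finite margin.
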